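# Conjugate and cut loci in averaged orbital transfer, by completing a square

Claude

*Autonomous unpublished manuscript*

**Abstract.** This Note gives a short proof of a theorem of Bonnard and Caillau on the two-sphere associated with averaged energy-minimizing coplanar orbit transfer. The cut locus of a point other than a pole is an arc of the antipodal parallel, and its extremities are cusps of the conjugate locus. Completing a square in a rotating frame reduces global optimality to that of half great circles, and gives the arc explicitly.

**Résumé.** *Lieux conjugué et de coupure en transfert orbital moyenné, par complétion d'un carré.* Nous donnons une preuve courte d'un théorème de Bonnard et Caillau : sur la sphère du transfert coplanaire moyenné à énergie minimale, le lieu de coupure d'un point distinct des pôles est un arc du parallèle antipodal, limité par deux rebroussements du lieu conjugué.

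## Version française abrégée

Dans un repère en rotation uniforme, l'énergie d'une courbe pour la métrique (1) est, à une constante près, son énergie pour la métrique ronde augmentée de l'intégrale d'un carré. Les géodésiques sont donc des grands cercles entraînés par une rotation, et elles minimisent pendant un demi-tour. Lorsque le point initial n'est pas un pôle, les extrémités de ces demi-tours décrivent un arc du parallèle antipodal, qui est le lieu de coupure. Un développement limité fournit un rebroussement du lieu conjugué à chaque bout de cet arc.

## 1. Introduction

In their Note [2], Bonnard and Caillau study the metric obtained by averaging the minimum-energy coplanar transfer between Keplerian orbits. This metric is a cone over a metric of revolution on $S^2$. If $\theta$ is the argument of the pericenter and $\sin\varphi$ the eccentricity, the metric on the sphere is
$$
g=\frac{\sin^2\varphi}{1-\lambda\sin^2\varphi}\,d\theta^2+d\varphi^2 \tag{1}
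$$
with $\lambda=4/5$, so that the first coefficient is $5\sin^2\varphi/(1+4\cos^2\varphi)$. Their Theorem 3.1 describes the cut locus of a point as an arc of the antipodal parallel ending at cusps of the conjugate locus. (For a pole, both loci degenerate to a point.) We prove this for every $0<\lambda<1$, with the exact extremities and the type of the cusps.

The argument outlined in [2] combines the tree structure of analytic cut loci, the presence of a conjugate point between two intersecting minimizers, and estimates of conjugate points; see also [3]. Bonnard, Caillau, Sinclair and Tanaka [5] treat the whole family (1). They prove a structure theorem for cut loci on spheres of revolution, and apply it by computing a half-period integral and checking its monotonicity. Tanaka, Akamatsu, Sinclair and Yamaguchi [11, Lemma 3 and Remark 1] obtain the monotonicity without evaluating the integral, but use the same structure theorem. The family is studied further in [4].

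Thus the result is known, and our contribution is the proof. One algebraic identity, Lemma 2.1, both produces the geodesics and compares them with every competing curve. We need no structure theory of cut loci, no period function, no curvature and no prior estimate of conjugate times. The cusps then come from a local computation.

The ingredients have precedents. The round metric is a deformation of (1) in the sense of Cheeger [6]. Geodesics obtained by composing known geodesics with a Killing flow are familiar on Berger spheres [10] and in Zermelo navigation [8,9]. Albert [1] proves optimality in Grushin spaces by direct comparison of energies, and also completes a square involving a conserved momentum. We have not found the argument below in the literature on the metrics (1).

## 2. Preliminaries

Let $x_0$ be a point of a complete Riemannian surface. A point is *conjugate* to $x_0$ along a geodesic if $\exp_{x_0}$ is singular at the corresponding vector. The first conjugate points form the *conjugate locus* $C(x_0)$, a curve parameterized by the initial direction. The last points up to which the geodesics from $x_0$ minimize length form the *cut locus* $\operatorname{Cut}(x_0)$. A curve has an *ordinary cusp* where its first derivative vanishes and its second and third derivatives are linearly independent.

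We use only the following textbook facts [7, Chapters 9 and 13].

**Proposition 2.1.** *(i) A curve minimizing the energy $\int_I g(\dot\gamma,\dot\gamma)\,dt$ among piecewise smooth curves on $I$ with the same endpoints is a length-minimizing geodesic.*

*(ii) A geodesic from $x_0$ does not minimize beyond a conjugate point, nor beyond a point that another geodesic from $x_0$ reaches with the same length.*

From now on, $0<\lambda<1$ and $S^2$ is the unit sphere of $\mathbb R^3$, with longitude $\theta$ and colatitude $\varphi$. The symbols $\langle\cdot,\cdot\rangle$ and $|\cdot|$ are Euclidean. Let $R_s$ be the rotation of angle $s$ about the vertical unit vector $e_3$, and let $W(x)=e_3\times x=\partial_\theta$ be its generator. Since $|W|=\sin\varphi$ and $\langle v,W\rangle=\sin^2\varphi\,d\theta(v)$, the metric (1) reads
$$
g(v,v)=|v|^2+\frac{\lambda}{D}\langle v,W\rangle^2,\qquad D=1-\lambda|W|^2>0.
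$$
This expression is also valid at the poles.

**Lemma 2.1.** *Let $\gamma$ be a piecewise smooth curve on $S^2$, let $\nu\in\mathbb R$, and set $c(t)=R_{\lambda\nu t}\gamma(t)$. Then*
$$
g(\dot\gamma,\dot\gamma)=|\dot c|^2-\lambda\nu^2+\frac{\lambda}{D}\big(\langle\dot c,W(c)\rangle-\nu\big)^2. \tag{2}
$$

*Proof.* We have $\dot c=R_{\lambda\nu t}(\dot\gamma+\lambda\nu W(\gamma))$, and the rotations preserve $W$ and $D$. With $m=\langle\dot\gamma,W(\gamma)\rangle$, this gives
$$
|\dot c|^2-\lambda\nu^2=|\dot\gamma|^2+2\lambda\nu m-\lambda\nu^2D,
\qquad
\langle\dot c,W(c)\rangle-\nu=m-\nu D.
$$
So the right side of (2) equals $|\dot\gamma|^2+\lambda m^2/D$. ∎

For $u\in T_{x_0}S^2$ with $|u|=1$, consider the great circle $c_u(t)=x_0\cos t+u\sin t$. Its angular momentum
$$
\nu=\langle\dot c_u,W(c_u)\rangle=\langle e_3,c_u\times\dot c_u\rangle=\langle u,W(x_0)\rangle
$$
is constant. With this value of $\nu$, define
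$$
\gamma_u(t)=R_{-\lambda\nu t}\,c_u(t). \tag{3}
$$

**Proposition 2.2.** *The curve $\gamma_u$ is a geodesic of $g$ with speed $\sqrt{1-\lambda\nu^2}$, and it minimizes on every time interval of length at most $\pi$. Each direction at $x_0$ is the initial direction of exactly one $\gamma_u$.*

*Proof.* For $\gamma_u$ the last term of (2) vanishes, which gives the speed. Let $I$ be an interval of length $T\le\pi$, and let $\gamma$ be any piecewise smooth curve on $I$ with the same endpoints as $\gamma_u|_I$. Then $c(t)=R_{\lambda\nu t}\gamma(t)$ has the same endpoints as $c_u|_I$. These are at round distance $T$, so $\int_I|\dot c|^2dt\ge T$ by the Cauchy–Schwarz inequality. By (2),
$$
\int_I g(\dot\gamma,\dot\gamma)\,dt\ \ge\ (1-\lambda\nu^2)\,T=\int_I g(\dot\gamma_u,\dot\gamma_u)\,dt,
$$
and Proposition 2.1(i) applies.

Finally, $\dot\gamma_u(0)=Lu$, where $Lu=u-\lambda\langle u,W(x_0)\rangle W(x_0)$. The linear map $L$ has eigenvalues $1$ and $D(x_0)>0$, so it is bijective on directions. ∎

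## 3. The conjugate and cut loci

If $x_0$ is a pole, then $\nu=0$ for all $u$. The geodesics are the meridians, which minimize until they all meet at the opposite pole. Both loci reduce to that point.

Now let $x_0=(\theta_0,\varphi_0)$ with $a=\sin\varphi_0>0$, and put $b=\cos\varphi_0$. Let $u_\alpha$ be the Euclidean unit vector at $x_0$ with eastward component $\cos\alpha$ and northward component $\sin\alpha$. Then $\nu=a\cos\alpha$. Write $\gamma_\alpha$ for the corresponding geodesic (3) and $c$ for its great circle. Both have height
$$
z=\cos\varphi=b\cos t+a\sin\alpha\sin t. \tag{4}
$$
Since $c(\pi)=-x_0$, we obtain, in the coordinates $(\theta,\varphi)$,
$$
\gamma_\alpha(\pi)=\big(\theta_0+\pi-\lambda\pi a\cos\alpha,\ \pi-\varphi_0\big). \tag{5}
$$
As $\alpha$ varies, this point describes an arc $A$ of the antipodal parallel. It is a proper arc because $0<\lambda a<1$, and its extremities correspond to $\alpha=0$ and $\alpha=\pi$.

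Moreover $\gamma_\alpha(t)=\exp_{x_0}(tLu_\alpha)$ with $L$ invertible. Hence a time $t>0$ is conjugate along $\gamma_\alpha$ exactly when the map $(t,\alpha)\mapsto\gamma_\alpha(t)$ is singular there.

**Proposition 3.1.** *If $x_0$ is not a pole, the cut point of each $\gamma_\alpha$ is $\gamma_\alpha(\pi)$. Hence $\operatorname{Cut}(x_0)=A$.*

*Proof.* By Proposition 2.2, $\gamma_\alpha$ minimizes on $[0,\pi]$. If $\sin\alpha\ne0$, then by (5) the distinct geodesic $\gamma_{-\alpha}$ reaches the same point at time $\pi$, with the same length. If $\sin\alpha=0$, then (5) gives $\partial_\alpha\gamma_\alpha(\pi)=0$, so the time $\pi$ is conjugate. In both cases $\gamma_\alpha$ minimizes no further, by Proposition 2.1(ii). ∎

**Proposition 3.2.** *If $x_0$ is not a pole, $C(x_0)$ has an ordinary cusp, tangent to $A$, at each extremity of $A$.*

*Proof.* The isometry $\theta\mapsto2\theta_0-\theta$ fixes $x_0$ and exchanges the extremities, so it suffices to work near $\alpha=0$.

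Set $N=\partial_\alpha u_\alpha=x_0\times u_\alpha=c\times\dot c$. Then $(\dot c,N)$ is a Euclidean orthonormal frame along $c$. Since $\langle W,N\rangle=\langle e_3,c\times N\rangle=-\dot z$, we have $W(c)=\nu\dot c-\dot zN$. Differentiating (3) gives
$$
R_{\lambda\nu t}\,\partial_t\gamma_\alpha=\dot c-\lambda\nu W(c),\qquad
R_{\lambda\nu t}\,\partial_\alpha\gamma_\alpha=(\sin t)\,N+(\lambda at\sin\alpha)\,W(c).
$$
The conjugate times are therefore the positive zeros of the determinant of these two vectors in the frame,
$$
J(t,\alpha)=(1-\lambda\nu^2)\sin t-\lambda a\,t\,\dot z\sin\alpha. \tag{6}
$$
By (4),
$$
J(t,0)=(1-\lambda a^2)\sin t,\qquad J(\pi,\alpha)=\lambda\pi a^2\sin^2\alpha.
$$
By the implicit function theorem, the zeros of $J$ near $(\pi,0)$ form an analytic graph
$$
t=\tau(\alpha)=\pi+k\alpha^2+O(\alpha^3),\qquad k=\frac{\lambda\pi a^2}{1-\lambda a^2}>0.
$$
There is no conjugate time in $(0,\pi)$, because $\gamma_\alpha$ minimizes on $[0,\pi]$. So $\tau(\alpha)$ is the first conjugate time for small $\alpha$.

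We expand $\gamma_\alpha(\tau(\alpha))$ in the local coordinates $(\theta,z)$. By (3), the longitude of $\gamma_\alpha$ satisfies $\dot\theta=\nu/(1-z^2)-\lambda\nu$, which equals $(1-\lambda a^2)/a$ at $(t,\alpha)=(\pi,0)$. Between the times $\pi$ and $\tau(\alpha)$, the longitude thus increases by $\lambda\pi a\,\alpha^2+O(\alpha^3)$. Adding this to (5), and substituting $t=\tau(\alpha)$ in (4), we find
$$
\begin{aligned}
\theta&=\theta_0+\pi-\lambda\pi a+\tfrac32\lambda\pi a\,\alpha^2+O(\alpha^3),\\
z&=-b-ak\,\alpha^3+O(\alpha^4).
\end{aligned}
$$
Both leading coefficients are nonzero. This is an ordinary cusp, tangent to the parallel $\{z=-b\}$. ∎

*Remark.* No other branch of $C(x_0)$ passes through these cusps. Indeed, suppose $\sin\alpha\neq0$. Then $\dot z(\pi)=-\dot z(2\pi)\ne0$, so $\dot z$ has a first zero $t_1$ in $(\pi,2\pi)$. By (6), $J(\pi,\alpha)>0>J(t_1,\alpha)$, so the first conjugate time lies in $(\pi,t_1)$. As $z$ is strictly monotone on $[\pi,t_1]$, the first conjugate point is off the antipodal parallel.

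The distance from $x_0$ to the cut point (5) is $\pi\sqrt{1-\lambda a^2\cos^2\alpha}$. The injectivity radius of $g$ is therefore $\pi\sqrt{1-\lambda}$, which for $\lambda=4/5$ is the value $\pi/\sqrt5$ found in [2]. Propositions 3.1 and 3.2, with the case of the poles, give the announced result.

**Theorem 3.1.** *Let $S^2$ carry the metric (1) with $0<\lambda<1$; orbital transfer is the case $\lambda=4/5$. If $x_0=(\theta_0,\varphi_0)$ is not a pole, its cut locus is the subarc*
$$
\operatorname{Cut}(x_0)=\big\{(\theta_0+\pi+s,\ \pi-\varphi_0)\ :\ |s|\le\lambda\pi\sin\varphi_0\big\}
$$
*of the antipodal parallel, and both extremities of this arc are ordinary cusps of the conjugate locus $C(x_0)$. If $x_0$ is a pole, both loci reduce to the opposite pole.*

## References

[1] M. Albert, Optimal synthesis in a radially symmetric Grushin space, arXiv:2604.04201 (2026).

[2] B. Bonnard, J.-B. Caillau, Lieu conjugué et lieu de coupure en transfert orbital moyenné (French title of a Note in English), manuscript for C. R. Acad. Sci. Paris, Ser. I.

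[3] B. Bonnard, J.-B. Caillau, Geodesic flow of the averaged controlled Kepler equation, Forum Math. 21 (2009) 797–814.

[4] B. Bonnard, J.-B. Caillau, G. Janin, Conjugate-cut loci and injectivity domains on two-spheres of revolution, ESAIM Control Optim. Calc. Var. 19 (2013) 533–554.

[5] B. Bonnard, J.-B. Caillau, R. Sinclair, M. Tanaka, Conjugate and cut loci of a two-sphere of revolution with application to optimal control, Ann. Inst. H. Poincaré Anal. Non Linéaire 26 (2009) 1081–1098.

[6] J. Cheeger, Some examples of manifolds of nonnegative curvature, J. Differential Geom. 8 (1973) 623–628.

[7] M. P. do Carmo, Riemannian Geometry, Birkhäuser, Boston, 1992.

[8] P. Foulon, V. S. Matveev, Zermelo deformation of Finsler metrics by Killing vector fields, arXiv:1710.01281 (2017).

[9] C. Robles, Geodesics in Randers spaces of constant curvature, Trans. Amer. Math. Soc. 359 (2007) 1633–1651.

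[10] T. Sakai, Cut loci of Berger's spheres, Hokkaido Math. J. 10 (1981) 143–155.

[11] M. Tanaka, T. Akamatsu, R. Sinclair, M. Yamaguchi, A new family of latitudinally corrugated two-spheres of revolution with simple cut locus structure, arXiv:2106.04044 (2021).
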